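# Asymptotically Tight Bounds for the Pareto Price of EFM and EFX

Claude

*Autonomous unpublished manuscript*

## Abstract

The *price of fairness* compares the best fair allocation with a welfare-maximizing allocation, which may make some agents worse off. For $n$ agents with additive utilities, and with partial allocations allowed, the price of envy-freeness for mixed goods (EFM) is $\Theta(\sqrt n)$ for scaled utilities and $\Theta(n)$ for unscaled utilities. We ask whether these bounds improve if a fair allocation is compared only with allocations that hurt nobody, and we call the resulting ratio the *Pareto price*. It equals $1$ for envy-freeness with divisible goods and for envy-freeness up to one good (EF1).

We show that the Pareto price of EFM is still $\Theta(\sqrt n)$ for scaled utilities and $\Theta(n)$ for unscaled utilities, even when every agent values every good positively. The same bounds hold for envy-freeness up to any good (EFX) and its mixed-goods version (EFXM). For sufficiently large $n$, we construct instances in which every fair allocation, partial or complete, can be replaced by one that makes all agents strictly better off and multiplies the welfare by these orders. We also show that the worst-case factor by which $k$ designated agents can all gain is $\Theta(n/k)$. The constants in our lower bounds are explicit but very small.

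## 1 Introduction

An allocation is *envy-free (EF)* if no agent prefers another agent's bundle to her own. Indivisible goods can make this impossible, so two relaxations are commonly used. *Envy-freeness up to one good (EF1)* tolerates envy that disappears when some good is removed from the envied bundle [Lipton et al., 2004; Budish, 2011]. *Envy-freeness up to any good (EFX)* requires it to disappear whichever good is removed [Caragiannis et al., 2019a; Plaut and Roughgarden, 2020]. For a mixture of divisible and indivisible goods, Bei et al. [2021a] defined *envy-freeness for mixed goods (EFM)* and proved that it can always be satisfied. EFM applies EF1 to bundles of indivisible goods and EF to all other bundles. Using EFX in place of EF1 gives *EFXM* [Nishimura and Sumita, 2023].

The welfare lost to such constraints is measured by the *price of fairness* [Bertsimas et al., 2011; Caragiannis et al., 2012]. Li et al. [2024] proved that the prices of EFM and EFXM are $\Theta(\sqrt n)$ for scaled utilities and $\Theta(n)$ for unscaled utilities. The same orders hold for EF1 and EFX [Barman et al., 2020; Bei et al., 2021b; Bu et al., 2022].

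Welfare can be lost because fairness protects some agents at the expense of others. It can also be lost because fairness forbids an improvement that hurts nobody. For EF1 the second kind of loss is avoidable, since some EF1 allocation is Pareto optimal [Caragiannis et al., 2019a]. For EFM, the counterexample of Bei et al. [2021a] relies on zero utilities. Li et al. [2024] therefore asked whether EFM is compatible with Pareto optimality when utilities are positive, or when EFM is relaxed to ignore divisible goods that the envious agent does not value.

A negative answer alone would leave room for the second kind of loss to be small. We show that it can have the same order as the whole price of fairness. Define the *Pareto price* like the price of fairness, but compare each fair allocation only with allocations in which nobody is worse off. Table 1 summarizes the bounds.

**Table 1.** The two prices for $n$ agents with additive utilities, allowing partial allocations. Our lower bounds hold with positive utilities.

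| | Price of EF1, EFM, EFXM, EFX | Pareto price of EF1 | Pareto price of EFM, EFXM, EFX |
|---|---|---|---|
| Scaled | $\Theta(\sqrt n)$ | $1$ | $\Theta(\sqrt n)$ (Thm. 4.1) |
| Unscaled | $\Theta(n)$ | $1$ | $\Theta(n)$ (Thm. 4.3) |

We point out three features of the results.

- The orders in the bounds of Li et al. [2024] cannot be improved even against this weaker benchmark. In particular, both of their questions have negative answers for large $n$, since the relaxed notion coincides with EFM under positive utilities.
- Li et al. suggested that EFM resembles EFX more than it resembles EF1. The ordinary prices of all three notions have the same order. The Pareto price separates EFM and EFX from EF1 by a polynomial factor.
- For a small absolute constant $c>0$ and all $n\ge1/c$, the lower bounds apply to $(1-c)$-approximately fair allocations, and every agent gains a factor of $1+c$. A designated set of $k$ agents can be made to gain a factor of $cn/k$, which is optimal up to the constant (Theorem 4.4).

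Our proofs give $c=10^{-12}$, which we have not tried to optimize.

### 1.1 Additional Related Work

The closest result is due to Mahabadi et al. [2026]. They show that EFX and Pareto optimality can be incompatible under positive additive utilities, and that this persists for $\alpha$-EFX with any $\alpha>2/3$. Their range of $\alpha$ is much wider than ours. Their instances have a constant number of agents, so they give only a constant Pareto price, and they do not address EFM. Beyond additive utilities, even EF1 can conflict with Pareto optimality [Mackenzie and Suzuki, 2026; Chandramouleeswaran and Nimbhorkar, 2026].

With only divisible goods, an envy-free and Pareto optimal allocation exists [Varian, 1974; Weller, 1985], although welfare-maximizing envy-free allocations need not be Pareto optimal [Brams et al., 2012]. With mixed goods, a maximum Nash welfare allocation is Pareto optimal and satisfies a relaxation of EFM [Caragiannis et al., 2019a; Nishimura and Sumita, 2023]. Caragiannis et al. [2019b] showed that some partial EFX allocation has at least half the optimal Nash welfare, so that no allocation more than doubles every agent's utility. Theorem 4.4 gives a bound of this kind for groups of every size.

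We borrow several tools. Using about $\sqrt n$ agents with disjoint interests, or one agent with a large scale, is standard in price-of-fairness lower bounds [Caragiannis et al., 2012; Bu et al., 2022]. We move between mixed and indivisible goods by the discretization of Li et al. [2024]. The upper bound in Theorem 4.4 uses the minimal envied sets of Chaudhury et al. [2021] inside the bundles of a reference allocation, in the manner of Bu et al. [2022]. The new ingredient is the gadget of Section 3, whose waste can be collected from many copies and passed to other agents.

## 2 Preliminaries

An instance $I$ consists of agents $N=\{1,\dots,n\}$, a finite set $M$ of indivisible goods, a finite set $D$ of homogeneous divisible goods, and utility functions $u_1,\dots,u_n$.

**Utilities.** Utilities are nonnegative and additive, and linear in the amount of each divisible good. They are *positive* if every agent values every good positively. We measure each divisible good in *units*, specifying its supply and its value per unit.

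**Allocations.** An allocation $\mathcal A=(A_1,\dots,A_n)$ gives each indivisible good to at most one agent and respects the supply of each divisible good. Allocations may be partial. The *volume* of a bundle is the total number of units of divisible goods in it. We write $z_i$ for the volume of $A_i$.

**Scaling.** Utilities are *scaled* if $u_i(M\cup D)=1$ for every $i$. *Unscaled* utilities have no such restriction.

**Social Welfare.** Let $\mathsf{SW}(\mathcal A)=\sum_i u_i(A_i)$, and let $\mathsf{OPT}(I)$ be its maximum over all allocations.

**Fairness Notions.** Let $\alpha\in(0,1]$. We omit $\alpha$ when it equals $1$.

**Definition 2.1.** An allocation is *$\alpha$-EFM* if, for all agents $i$ and $j$:

- if $z_j>0$, then $u_i(A_i)\ge\alpha\, u_i(A_j)$;
- if $z_j=0$ and $A_j\neq\emptyset$, then $u_i(A_i)\ge\alpha\, u_i(A_j\setminus\{g\})$ for some $g\in A_j$.

It is *$\alpha$-EFXM* if the same holds with "every $g\in A_j$" in the second condition. When $D=\emptyset$, these notions are called *$\alpha$-EF1* and *$\alpha$-EFX*, respectively.

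Multiplying an agent's utility function by a positive number does not affect these notions.

### 2.1 Pareto Price of Fairness

Let $\mathsf{OPT}(I\mid\mathcal A)$ be the largest welfare of an allocation $\mathcal B$ with $u_i(B_i)\ge u_i(A_i)$ for all $i$.

**Definition 2.2.** The *Pareto price* of a fairness notion $P$ for an instance $I$ is
$$\inf_{\mathcal A\text{ satisfies }P}\ \frac{\mathsf{OPT}(I\mid\mathcal A)}{\mathsf{SW}(\mathcal A)},$$
where $0/0=1$ and $x/0=\infty$ for $x>0$. The *Pareto price of $P$* is the supremum over instances with $n$ agents. For EF1 and EFX we consider only instances with $D=\emptyset$.

Replacing the numerator by $\mathsf{OPT}(I)$ gives the ordinary price of fairness, which is therefore an upper bound on the Pareto price. We use the following known bounds.

**Theorem 2.3** ([Li et al., 2024, Theorems 4.1 and 4.2]; [Bu et al., 2022] for $D=\emptyset$). *There is an absolute constant $C$ such that every instance has a partial EFXM allocation with welfare at least $\mathsf{OPT}(I)/(Cn)$. If utilities are scaled, it has one with welfare at least $\mathsf{OPT}(I)/(C\sqrt n)$.*

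## 3 Ten Agents

In this section we construct a gadget that wastes a fixed volume of divisible goods whenever its members are treated almost fairly at a prescribed utility level. The statement allows the gadget to sit inside a larger instance. Its members may hold outside goods, and outside agents may hold its goods.

The gadget has five indivisible goods $G=\{a,b,e_1,e_2,e_3\}$. Each good $g$ has a *base value* $r_g$ and a *premium* $\pi_g$:

| | $a$ | $b$ | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|---|---|
| $r_g$ | 2960 | 2960 | 1900 | 1900 | 1900 |
| $\pi_g$ | 19 | 12 | 10 | 10 | 10 |

The gadget also has one divisible *local good*, with a supply of $9000$ units. For each $g\in G$ there are two agents, an *insider* $p_g$ and a *rival* $q_g$. Their utilities, denoted by $v$, are as follows.

- Insider $p_g$ values $g$ at $r_g+\pi_g$, the local good at $1.02$ per unit, and every other divisible good at $1$ per unit.
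- Rival $q_g$ values $g$ at $r_g$ and every divisible good at $1$ per unit.
- Both value every indivisible good other than $g$ at $0$.

We remove the zeros in Section 4.

**Proposition 3.1.** *Let $\mathcal A$ be an allocation of an instance containing the gadget. Suppose that, for all agents $i,j$ of the gadget,*
$$v_i(A_i)\ge 2999.5\qquad\text{and}\qquad z_i\le 3000.25,\tag{1}$$
$$v_i(A_i)\ge v_i(A_j)-0.25\qquad\text{whenever }z_j>0.\tag{2}$$
*Let $Z$ be the total volume held by the ten agents. Then all ten can be given their current utilities using the goods in $G$ and a total volume of at most $Z-0.1$. This volume consists of at most $9000$ units of the local good, given to insiders, and further units counted at value $1$ each.*

The idea is that only two sets of goods are good choices for the insiders:
$$S_{\mathrm{big}}=\{a,b\}\qquad\text{and}\qquad S_{\mathrm{small}}=\{e_1,e_2,e_3\}.$$
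The first has the larger total premium, but leaves less room for the local good. It is therefore the better choice when the insiders' utilities are high, and the worse choice when they are low. Fairness forces the opposite pairing. If the insiders hold $S_{\mathrm{big}}$, the rivals' envy keeps their utilities low. If they hold $S_{\mathrm{small}}$, the envy of $p_a$ towards $q_a$ keeps their utilities high.

We first compute the volume needed for each choice. Let $U$ and $W$ be the total utilities in $\mathcal A$ of the insiders and the rivals, respectively. For $S\subseteq G$, let $r(S)$ and $\pi(S)$ be its total base value and total premium, and define
$$\Gamma(S)=\pi(S)-\frac{\max\{0,\ r(S)+\pi(S)+9180-U\}}{51},$$
$$Z(S)=U+W-r(G)-180-\Gamma(S).$$
Let $S^*=\{g\in G: g\in A_{p_g}\}$.

**Lemma 3.2.** *Assume (1).*

1. *For every $S\subseteq G$, the ten utilities can be provided in the form described in Proposition 3.1 with total volume $Z(S)$.*
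2. *We have $Z\ge Z(S^*)$. If neither $p_a$ nor $q_a$ holds $a$, then $Z\ge Z(S^*)+2960$.*

*Proof.* Suppose that $p_g$ holds $g$ exactly for $g\in S$. The insiders then need total utility $Y=U-r(S)-\pi(S)$ from divisible goods. If they use $\lambda$ units of the local good, their volume is $Y-0.02\lambda$. Since $\lambda\le\min\{9000,\,Y/1.02\}$, this volume is at least
$$Y-\min\{180,\,Y/51\}=U-r(S)-180-\Gamma(S).\tag{3}$$
The rivals obtain at most $r(G)-r(S)$ from indivisible goods, so their volume is at least
$$W-r(G)+r(S).\tag{4}$$
The sum of (3) and (4) is $Z(S)$. If $a\notin S$ and $q_a$ does not hold $a$, the bound (4) increases by $r_a=2960$. Taking $S=S^*$ proves part 2.

For part 1, give each $g\in S$ to $p_g$ and each $g\in G\setminus S$ to $q_g$. No indivisible good is worth more than $2979$, so by (1) every agent still needs a positive amount of utility. Distribute $\min\{9000,\,Y/1.02\}$ units of the local good among the insiders without exceeding anyone's need. Meet all remaining needs with units of value $1$. This attains both (3) and (4). ∎

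*Proof of Proposition 3.1.* We begin by bounding the insiders' utilities. Let $g\in S^*$. Rival $q_g$ does not hold $g$, so her utility equals her volume, which is at most $3000.25$. She values the bundle of $p_g$ at $r_g+z_{p_g}$. Hence
$$z_{p_g}\le 3000.5-r_g,$$
by (2) if $z_{p_g}>0$ and trivially otherwise. It follows that
$$v_{p_g}(A_{p_g})\le r_g+\pi_g+1.02\,(3000.5-r_g)=
\begin{cases}3020.31& \text{if } g=a,\\ 3013.31& \text{if } g=b,\\ 3032.51&\text{otherwise.}\end{cases}\tag{5}$$
If $g\notin S^*$, the utility of $p_g$ is at most $1.02\cdot3000.25<3061$. Together with (1), this gives
$$14997.5\le U\le 15305.$$
Substituting the two special sets into $\Gamma$, and using $5730+9180<U$, we obtain
$$\Gamma(S_{\mathrm{small}})=30,\qquad \Gamma(S_{\mathrm{big}})=31-\frac{\max\{0,\,15131-U\}}{51}.\tag{6}$$
By Lemma 3.2, it suffices to find a set $S$ with $\Gamma(S)\ge\Gamma(S^*)+0.1$. We distinguish three cases.

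**Case 1: $S^*$ is neither $S_{\mathrm{big}}$ nor $S_{\mathrm{small}}$.** If $|S^*|\le2$, then $\Gamma(S^*)\le\pi(S^*)\le29$. Otherwise $S^*$ has at least three goods, including $a$ or $b$. The quantity $r_g-50\pi_g$ equals $2010$ for $a$, $2360$ for $b$, and $1400$ for the other goods. Using $U\le15305$, we get
$$\Gamma(S^*)\le\frac{U-9180-\sum_{g\in S^*}(r_g-50\pi_g)}{51}\le\frac{6125-4810}{51}<29.$$
In both situations we take $S=S_{\mathrm{small}}$.

**Case 2: $S^*=S_{\mathrm{big}}$.** The insiders $p_{e_1},p_{e_2},p_{e_3}$ derive all their utility from divisible goods. Their bundles thus have positive volume, and $p_b$ values each of them at least as much as its owner does. By (2) and (5), each of these three agents has utility at most $3013.56$. Therefore
$$U\le3020.31+3013.31+3\cdot3013.56=15074.3.$$
By (6), $\Gamma(S_{\mathrm{big}})\le31-56.7/51<29.9$. We again take $S=S_{\mathrm{small}}$.

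**Case 3: $S^*=S_{\mathrm{small}}$.** If $q_a$ does not hold $a$, then $Z\ge Z(S^*)+2960$, and the proposition follows from part 1 of Lemma 3.2 with $S=S^*$.

Suppose that $q_a$ holds $a$. Her utility is at least $2999.5>r_a$, so her bundle has positive volume. Insider $p_a$ values this bundle at no less than $2999.5+19$. By (2), the utility of $p_a$ is at least $3018.25$. All of it comes from divisible goods, on which the insiders agree. Applying (2) again shows that every insider has utility at least $3018$. Thus $U\ge15090$, and (6) gives
$$\Gamma(S_{\mathrm{big}})\ge31-41/51>30.1.$$
We take $S=S_{\mathrm{big}}$. ∎

## 4 Arbitrary Number of Agents

Throughout this section, $c=10^{-12}$. We say that $\mathcal B$ *uniformly improves* $\mathcal A$ if
$$u_i(B_i)>(1+c)\,u_i(A_i)\qquad\text{for every }i\in N.$$
This relation is also unaffected by rescaling an agent's utilities. We start with scaled utilities.

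**Theorem 4.1.** *For every $n\ge1/c$, there is an instance with $n$ agents and positive scaled utilities in which every $(1-c)$-EFM allocation $\mathcal A$ is uniformly improved by some $\mathcal B$ with*
$$\mathsf{SW}(\mathcal B)\ge c\sqrt n\cdot\mathsf{SW}(\mathcal A).$$
*There is also an instance with only indivisible goods in which the same holds for $(1-c)$-EFX. Consequently, for scaled utilities, the Pareto prices of EFM, EFXM and EFX are $\Theta(\sqrt n)$.*

All our lower bounds follow from the next lemma. Its proof combines $\Theta(n)$ gadgets with many agents who care only about volume. These agents either force condition (1) in every gadget or ensure that much volume is left unallocated. In both cases we can free a volume of $\Omega(n)$ and pass half of it to a few agents whose fair bundles have bounded volume.

**Lemma 4.2.** *Let $n$ and $k$ be positive integers with $k\le cn$. There are an instance with $n$ agents and positive utilities, a set $K$ of $k$ agents, and a number $s\ge20cn/k$ such that:*

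1. *$s\le u_j(M\cup D)\le2s$ for $j\in K$, and $u_i(M\cup D)\ge n/5$ for $i\notin K$;*
2. *every $(1-c)$-EFM allocation gives each agent utility at most $1$;*
3. *every $(1-c)$-EFM allocation is uniformly improved by an allocation that gives each agent in $K$ utility at least $s$.*

*The same holds with $(1-c)$-EFX for an instance with only indivisible goods.*

*Proof.* We construct utilities $6100$ times as large as those in the statement, and divide by $6100$ at the end.

**The instance.** Let $t=\lfloor n/(2\cdot10^5)\rfloor$. Then $t\ge n/(4\cdot10^5)$ and $k\le t$. Take $t$ copies of the gadget, each with its own agents and goods. Add a set $K$ of $k$ *beneficiaries*, and call the remaining $n_0=n-10t-k\ge n/2$ agents *outsiders*.

For each beneficiary, add a divisible *reserved good* with supply
$$\sigma=\frac{t}{20k}\ge125000\cdot\frac{cn}{k}.$$
Finally, add one more divisible good, with its supply chosen so that the total supply of all divisible goods is
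$$V=3000\,n_0.$$
This is possible because $9000t+t/20<1500n\le V$.

Gadget agents have the utilities $v$ of Section 3. In particular, they value the local goods of other gadgets at $1$ per unit. Outsiders value all divisible goods at $1$ per unit and all indivisible goods at $0$. A beneficiary values her own reserved good at $1$ per unit and everything else at $0$.

Let $\varepsilon=10^{-8}$. We obtain positive utilities $u$ by adding $\varepsilon/(|M|+|D|)$ to each agent's value for each whole good. For every agent $i$ and bundle $X$,
$$v_i(X)\le u_i(X)\le v_i(X)+\varepsilon.\tag{7}$$
This is the instance for EFM.

For EFX, cut each divisible good into $\ell$ equal indivisible pieces, where $\ell\ge\max_i u_i(D)/\varepsilon$. Each piece is worth at most $\varepsilon$ to every agent. We regard allocations of this instance as allocations of the mixed instance, so that volumes remain defined.

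**Consequences of fairness.** Let $\mathcal A$ be $(1-c)$-EFM in the first instance or $(1-c)$-EFX in the second. In both cases,
$$u_i(A_i)\ge(1-c)\,u_i(A_j)-\varepsilon\qquad\text{whenever }z_j>0.\tag{8}$$
For EFX, this follows by removing one piece from $A_j$.

Some outsider has volume at most $V/n_0=3000$. Applying (7) and (8) to her gives $(1-c)z_j\le3000+2\varepsilon$, and hence
$$z_j\le3000.25\qquad\text{for all }j\in N.\tag{9}$$
Under $v$, each agent values at most one of the original indivisible goods. Thus, for all $i,j\in N$,
$$u_i(A_j)\le2979+1.02\cdot3000.25+\varepsilon<6100.\tag{10}$$
Since $6100c+2\varepsilon<0.25$, inequalities (7), (8) and (10) imply that, for all $i,j\in N$,
$$v_i(A_i)\ge v_i(A_j)-0.25\qquad\text{whenever }z_j>0.\tag{11}$$

**Freeing volume.** A *plan* assigns indivisible goods to agents outside $K$, assigns at most $9000$ units of each local good to the insiders of its gadget, and promises each agent outside $K$ some further volume. We count promised volume at value $1$ per unit. Any divisible good can fulfil a promise, because these agents value all divisible goods at no less than $1$ per unit.

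We claim that some plan gives each $i\notin K$ the value $v_i(A_i)$ and has total volume, local and promised, at most $V-t/10$.

First suppose that $z_j\le2999.75$ for all $j\in N$. The total volume allocated by $\mathcal A$ is then at most
$$3000n-\frac n4=V+3000\,(10t+k)-\frac n4\le V+33000t-50000t.$$
So the bundles of $\mathcal A$ already provide the required plan.

Now suppose that $z_j>2999.75$ for some $j$. By (11), every $i\notin K$ has $v_i(A_i)\ge2999.5$. Together with (9) and (11), this shows that every gadget satisfies the hypotheses of Proposition 3.1. Apply the proposition to each gadget, and promise each outsider her current volume. Different gadgets use different indivisible and local goods, so the result is a plan. Each gadget saves at least $0.1$ units, which proves the claim.

**The improving allocation.** Hand out the indivisible and local goods specified by the plan. Give each beneficiary her whole reserved good, which uses $k\sigma=t/20$ units. Fulfil all promises from the remaining divisible goods. At least $t/20$ units are still left, and we divide them equally among the agents outside $K$.

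In the EFX instance, round each share down to a whole number of pieces. This costs agent $i$ at most $u_i(D)/\ell\le\varepsilon$ and costs the beneficiaries nothing. Call the resulting allocation $\mathcal B$.

For $i\notin K$, we have
$$u_i(B_i)\ge u_i(A_i)+\frac{t}{20n}-2\varepsilon\ge u_i(A_i)+10^{-7}>(1+c)\,u_i(A_i),$$
where the last step uses (10). For $j\in K$, we have
$$u_j(B_j)\ge\sigma\ge125000>(1+c)\,u_j(A_j).$$
Hence $\mathcal B$ uniformly improves $\mathcal A$.

Finally, divide all utilities by $6100$ and set $s=\sigma/6100\ge20cn/k$. Part 3 has just been shown, and part 2 follows from (10). For part 1, before the division a beneficiary has total value $\sigma+\varepsilon$, and every other agent has total value at least $V\ge1500n$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.2 with $k=\lfloor\sqrt{cn}\rfloor$, which satisfies $1\le k\le cn$. Divide each $u_i$ by $u_i(M\cup D)$. By parts 1 and 2, every $(1-c)$-EFM allocation, or $(1-c)$-EFX allocation in the indivisible instance, satisfies
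$$\mathsf{SW}(\mathcal A)\le n\cdot\frac5n+\frac ks\le5+\frac{k^2}{20cn}\le6.$$
By parts 1 and 3, it has a uniform improvement $\mathcal B$ with $\mathsf{SW}(\mathcal B)\ge k/2$. The stated inequality follows because $k/12\ge\sqrt{cn}/24\ge c\sqrt n$.

Every EFXM allocation is EFM, so the lower bound also applies to EFXM. Theorem 2.3 gives the matching upper bounds. ∎

We next turn to unscaled utilities.

**Theorem 4.3.** *For every $n\ge1/c$, there is an instance with $n$ agents and positive unscaled utilities in which every $(1-c)$-EFM allocation $\mathcal A$ is uniformly improved by some $\mathcal B$ with*
$$\mathsf{SW}(\mathcal B)\ge cn\cdot\mathsf{SW}(\mathcal A).$$
*There is also an instance with only indivisible goods in which the same holds for $(1-c)$-EFX. Consequently, for unscaled utilities, the Pareto prices of EFM, EFXM and EFX are $\Theta(n)$.*

*Proof.* Apply Lemma 4.2 with $k=1$, and multiply the utilities of the agent in $K$ by $n$. Every allocation $\mathcal A$ under consideration has welfare at most $2n$. Its uniform improvement has welfare at least $ns\ge20cn^2$. The lower bound for EFXM and the upper bounds follow as before. ∎

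Our last result does not depend on how utilities are scaled. It determines, up to a constant, how much a designated group can be forced to forgo.

**Theorem 4.4.** *Let $1\le k\le n$.*

1. *If $n\ge1/c$, there are an instance with $n$ agents and positive utilities and a set $K$ of $k$ agents such that every $(1-c)$-EFM allocation $\mathcal A$ is uniformly improved by some $\mathcal B$ with*
$$u_j(B_j)>\frac{cn}{k}\,u_j(A_j)\qquad\text{for all }j\in K.$$
*The same holds with $(1-c)$-EFX for an instance with only indivisible goods.*

2. *For every instance with $n$ agents and every set $K$ of $k$ agents, there is a partial EFXM allocation $\mathcal A$ for which no allocation $\mathcal B$ satisfies*
$$u_j(B_j)>\Big(\frac{2n}{k}+1\Big)\,u_j(A_j)\qquad\text{for all }j\in K.$$

*Proof.* *Lower bound:* For $k\le cn$, use parts 2 and 3 of Lemma 4.2. For $k>cn$, use the instance with one beneficiary and take any set of $k$ agents. A uniform improvement then suffices, because $cn/k<1$.

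*Upper bound:* Let $\rho=2n/k+1$. Let $(X_j)_{j\in K}$ be an allocation to the agents in $K$ that maximizes $\prod_{j\in K}u_j(X_j)$. We will find an EFXM allocation $\mathcal A$ with
$$\prod_{j\in K}u_j(X_j)\le\rho^k\prod_{j\in K}u_j(A_j).\tag{12}$$
An allocation $\mathcal B$ as in the statement would then have a strictly larger product than $(X_j)_{j\in K}$, which is impossible.

First suppose that $D=\emptyset$. Consider the EFX allocations in which every bundle lies inside a single $X_j$, and every $j\in K$ values her bundle at least as much as each single good in $X_j$. One such allocation gives each $j\in K$ a favorite good from $X_j$, if $X_j$ is nonempty, and allocates nothing else. Let $\mathcal A$ have maximum welfare in this family.

No agent envies the unallocated part of any $X_j$. Otherwise, choose an inclusion-minimal subset of that part which some agent envies, and give it to her in place of her bundle. Her utility rises, and no proper subset of her new bundle is envied by anyone. The new allocation is therefore in the family and has higher welfare, a contradiction.

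Let $n_j$ be the number of nonempty bundles inside $X_j$. By EFX and the condition on single goods, agent $j$ values each of them at no more than $2u_j(A_j)$. Hence
$$u_j(X_j)\le(2n_j+1)\,u_j(A_j).$$
Since $\sum_{j\in K}n_j\le n$, the AM–GM inequality gives (12). This argument used only that the sets $X_j$ are disjoint.

For mixed goods, cut each share of a divisible good in each $X_j$ into $\ell$ equal indivisible pieces. The argument above gives an EFX allocation $\mathcal A^\ell$ satisfying (12). Along a subsequence with $\ell\to\infty$, the assignment of $M$ is constant and the divisible shares converge. The limit $\mathcal A$ satisfies (12) by continuity.

It remains to check that $\mathcal A$ is EFXM. If $A_j$ has positive volume, then $A_j^\ell$ eventually contains a piece. The values of the pieces tend to zero, so nobody envies $A_j$. If $A_j$ has zero volume, then for every $g\in A_j$ the inequality $u_i(A_i^\ell)\ge u_i(A_j^\ell\setminus\{g\})$ passes to the limit. ∎

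## 5 Conclusion and Future Work

For additive utilities, the Pareto prices of EFM, EFXM and EFX have the same orders as their ordinary prices, even when all utilities are positive. In the worst case, these notions give up a polynomial factor of welfare that could be recovered while helping every agent. EF1 never forces such a loss. We close with two questions.

**Few Divisible Goods.** Our EFM instances use one local good per gadget, and hence $\Theta(n)$ divisible goods. Is the Pareto price of EFM bounded when the number of divisible goods is fixed?

**Weaker Approximations.** Our lower bounds cover $\alpha$-EFM and $\alpha$-EFX only for $\alpha$ very close to $1$. Is there a constant $\alpha>0$ for which their Pareto prices are bounded under positive utilities? For EFX, this is a weaker form of the question of Mahabadi et al. [2026] on whether some constant approximation is compatible with Pareto optimality.
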